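# Optimal Convergence Rates of Single-Run Optimization with Reported and with Hidden Regeneration Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax convergence rates are obtained for optimizing the steady-state cost of an unknown regenerative system from one run of length $N$, when the inputs and the costs are observed but no sample path derivative is available. We assume bounded costs, known smooth input densities, a strongly convex objective, and uniformly aperiodic cycle lengths whose moment of a known order $\xi>2$ is bounded under every control. The lower bounds need a nondegeneracy condition. If the regeneration points are reported, the optimal mean square error has order $N^{-\min\{1,\,(2\xi-3)/\xi\}}$. If they are hidden, it has order $N^{-\min\{(2\xi-2)/(2\xi-1),\,(2\xi-3)/\xi\}}$. Recognizing the regeneration points therefore improves the rate if and only if $\xi>(3+\sqrt3)/2$. The second rate is attained by a thresholded multiscale likelihood ratio estimator. In a model with Gaussian inputs, we show that no deterministic linear filter of the scores matches this estimator. In the same model, every algorithm without regeneration points or derivatives misses the $\sqrt N$ rate on some fixed system on which perturbation analysis attains it.

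**Key words.** single-run optimization, regenerative processes, likelihood ratio, perturbation analysis, minimax rates, stochastic approximation.

## 1 Introduction

Let a system be driven by random inputs whose law depends on a parameter $\theta\in\mathbb R^l$, and let it produce a cost $J_t$ at step $t$. Its steady-state cost is

$$\overline J(\theta)=\lim_{N\to\infty}\frac1N\sum_{t=1}^N \mathsf E_\theta[J_t]. \tag{1.1}$$

A single-run algorithm seeks the minimizer $\theta^0$ of $\overline J+Q$, where $Q$ is a known operating cost, by adjusting $\theta$ along one trajectory. We judge it by its mean square error after $N$ steps of the system.

Tang, L'Ecuyer and Chen [19] study averaged stochastic approximation driven by infinitesimal perturbation analysis (IPA). Under their conditions, updating at the regeneration points and updating at fixed intervals lead to the same central limit theorem at rate $\sqrt N$. The practical conclusion is that the regeneration points, which can be difficult to recognize, need not be recognized. Finite-time bounds for such algorithms were obtained more recently in [4] and [14].

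IPA requires knowledge of the dynamics and smoothness of the sample paths. The likelihood ratio (LR) method requires only the scores of the inputs, but its classical steady-state form resets the sum of the scores at each regeneration point [7], [16]. When these points are unavailable, the sum is truncated or discounted, which trades bias against variance; see [2], [11], and, for the effect of such a trade-off on stochastic approximation, [13]. Baxter and Bartlett [2] observe that truncation and discounting are linear filters, and ask whether there is a theory of optimal filtering for this problem.

These analyses concern particular estimators. They do not decide whether a better algorithm could avoid the loss, and so extend the conclusion of [19] beyond IPA. The closest lower bound that we know is that of Hu and Wager [9], who show that partial observation makes off-policy evaluation harder. In their problem the data come from a policy other than the one being evaluated. Here the algorithm chooses the parameter at every step.

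We compare two kinds of information.

- (R) The algorithm sees the inputs and the costs, and each regeneration point is reported to it.
- (H) The algorithm sees the inputs and the costs, and the regeneration points are hidden.

In both cases the input law may depend on a partial observation of the state, which the algorithm also sees. Suppose that the costs are bounded, the objective is strongly convex, and the cycle lengths have a bounded moment of order $\xi>2$. Under the precise conditions (A1)–(A4) below, the minimax mean square error has order $N^{-\gamma}$, with the following exponents. Here $\xi^*=(3+\sqrt3)/2\approx2.366$.

| | $2<\xi\le\xi^*$ | $\xi^*<\xi<3$ | $\xi\ge3$ |
|---|---|---|---|
| (R) | $(2\xi-3)/\xi$ | $(2\xi-3)/\xi$ | $1$ |
| (H) | $(2\xi-3)/\xi$ | $(2\xi-2)/(2\xi-1)$ | $(2\xi-2)/(2\xi-1)$ |

In particular, no finite number of moments guarantees the canonical rate in case (H).

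The optimal estimator for case (H) rests on the following idea. A long cycle can carry the effect of old inputs to later costs. If this effect moves a sum of $n$ costs by much more than $\sqrt n$, it shows in the costs themselves. We therefore use distant scores only when a contrast of block sums of the costs is unusually large. The matching lower bound plants rare long cycles whose effect stays just below that level.

Several ingredients are borrowed: telescoping over scales from multilevel Monte Carlo [6], soft thresholding from wavelet estimation [5], geometrically increasing sample sizes (see [18]), and the second moment method for sparse mixtures [10].

Section 2 gives the model and the main theorem. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 makes the comparison with IPA and with linear filters.

## 2 The Optimal Convergence Rates

### 2.1 Controlled Regenerative Systems

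Let $D\subset\mathbb R^l$ be compact and convex. Fix $r>0$, and let $D^+$ be the set of points within distance $2r$ of $D$. We are given positive probability densities $p_\theta(a\mid o)$ for an input $a$, given an observation $o$.

A *system* consists of a standard Borel state space, a distinguished state $z_0$, and measurable maps $\phi$ and $o(\cdot)$. It starts at $Z_0=z_0$ and evolves by

$$O_t=o(Z_{t-1}),\qquad A_t\sim p_{\theta_t}(\cdot\mid O_t),\qquad (Z_t,J_t)=\phi(Z_{t-1},A_t,V_t),\qquad |J_t|\le1. \tag{2.1}$$

Each noise variable $V_t$ is uniform on $[0,1]$ and independent of $A_t$ and of the past. The times at which $Z_t=z_0$ are the *regeneration points*, and $\eta$ is the first positive one. A *control* is a possibly randomized rule that selects $\theta_t\in D^+$ from the entire history before step $t$, including the states and the noises.

Fix constants $\xi>2$, $B\ge1$, $\kappa>0$, $0<\mu\le L$ and $\Lambda$, and a twice continuously differentiable function $Q$.

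(A1). The function $\log p_\theta(a\mid o)$ is twice continuously differentiable in $\theta$ near $D^+$, and $\|\nabla^2\log p_\theta(a\mid o)\|\le\Lambda$.

(A2). Under every control, $\mathsf E[\eta^\xi]\le B$ and $P\{\eta=1\}\ge\kappa$.

(A3). The objective $G=\overline J+Q$ satisfies $\mu I\preceq\nabla^2G\preceq LI$ on $D$.

Condition (A1) holds for regular exponential families in their natural parameter, and for smooth positive probabilities when the inputs and observations take finitely many values. The moment bound in (A2) plays the role of the domination assumption (A9) of [19]. It holds, for example, in a single-server queue whose input selects the service speed, if the queue is stable at the lowest speed and the service requirement has a moment of order $\xi$. The second part of (A2) is a uniform aperiodicity condition. The differentiability used in (A3) follows from Lemma 3.2.

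Assume (A1), and let $\mathcal C$ be the class of systems satisfying (A2) and (A3). Write $\theta^0$ for the minimizer of $G$ on $D$, and put

$$f=\nabla\overline J,\qquad s_t=\nabla\log p_\theta(A_t\mid O_t).$$

The lower bounds require that $\mathcal C$ leave room for perturbations.

(A4). Some system satisfies (A2) with constants $B_0<B$ and $\kappa_0>\kappa$, satisfies (A3) with strict inequalities, and has $\theta^0$ in the interior of $D$. For this system, at $\theta=\theta^0$, neither $s_1$ nor $\mathsf E[\sum_{t\le\eta}(J_t-\overline J(\theta^0))\mid V_1]$ is almost surely zero.

The last requirement says that the parameter affects the inputs and that the noise affects the costs. As an example, suppose that $B>1$, $\kappa<1$, and that $Q$ satisfies (A3) strictly and has an interior minimizer at which the Fisher information of some $p_\theta(\cdot\mid o)$ is nonzero. Then (A4) holds for a one-state system with $J_t=2V_t-1$.

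### 2.2 Statement of the Main Result

An *algorithm* knows $p_\theta$, $Q$, $D$ and the constants above, but not the system. It selects $\theta_t\in D^+$ from $(O_i,A_i,J_i)_{i<t}$ and its own randomization. In case (R) it may also use the indicators $I\{Z_i=z_0\}$, $i<t$. After $N$ steps it returns an estimate $\widehat\theta_N$. Let $\mathcal R_N^{\rm R}$ and $\mathcal R_N^{\rm H}$ be the values, in the two cases, of

$$\inf_{\text{algorithms}}\ \sup_{\mathcal C}\ \mathsf E\|\widehat\theta_N-\theta^0\|^2 .$$

Define

$$\gamma_{\rm R}=\min\Big\{1,\ \frac{2\xi-3}{\xi}\Big\},\qquad \gamma_{\rm H}=\min\Big\{\frac{2\xi-2}{2\xi-1},\ \frac{2\xi-3}{\xi}\Big\}. \tag{2.2}$$

**Theorem 2.1** *Let $\xi>2$, and suppose that (A1) and (A4) hold. There are positive constants $c$ and $C$ such that, for all large $N$,*

$$cN^{-\gamma_{\rm R}}\le\mathcal R_N^{\rm R}\le CN^{-\gamma_{\rm R}},\qquad cN^{-\gamma_{\rm H}}\le\mathcal R_N^{\rm H}\le CN^{-\gamma_{\rm H}}.$$

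*The upper bounds do not need (A4). They are attained by algorithms that do not know $N$ and that return their current operating parameter.*

Since $(2\xi-3)(2\xi-1)-\xi(2\xi-2)=2\xi^2-6\xi+3$, we obtain the following.

**Corollary 2.1** *Under the conditions of Theorem 2.1, the ratio $\mathcal R_N^{\rm H}/\mathcal R_N^{\rm R}$ stays bounded as $N\to\infty$ if $\xi\le(3+\sqrt3)/2$. Otherwise it grows as a positive power of $N$.*

## 3 Algorithms Attaining the Optimal Rates

In this section, $c$ and $C$ denote positive constants that are uniform over $\mathcal C$ and over $\theta$. The $\sigma$-algebra $\mathcal F_t$ contains everything, hidden or not, up to step $t$. The *trajectory after time $u$* is $(Z_{t-1},A_t,V_t)_{t>u}$.

For fixed $\theta$ the system has a two-sided stationary version, and $\overline J(\theta)=\mathsf E_\theta[\sum_{t\le\eta}J_t]/\mathsf E_\theta[\eta]$; see [1, Ch. VI]. Lemmas 3.1, 3.3 and 3.4 apply both to the system started at $z_0$ and to a stationary version to which a control is applied from some time on.

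### 3.1 Preliminary Lemmas

For a set $I$ of consecutive times, put $S(I)=\sum_{t\in I}s_t$. The first lemma lets us replace $S(I)$ by its typical size even on rare events.

**Lemma 3.1** *Let the parameter be fixed at a point $\theta$ within distance $r$ of $D$, and let $|I|=n$. Let $P^h$ be the law obtained by using $\theta+h$ during $I$, where $h$ ranges over the $2l$ signed coordinate vectors of length $r/\sqrt n$. For $q>0$ and every nonnegative function $W$ of the trajectory,*

$$\mathsf E[\|S(I)\|^qW]\le C_q\,n^{q/2}\max_h\mathsf E^h[W].$$

**Proof.** By (A1) and Taylor's formula, $dP^h/dP\ge\exp(h'S(I)-\Lambda r^2/2)$. Also $\|S(I)\|^q\le C_qn^{q/2}\sum_h\exp(h'S(I))$. Multiply by $W$ and take expectations. □

The same Taylor bound gives $\mathsf E[e^{h's_t}\mid\mathcal F_{t-1}]\le e^{\Lambda\|h\|^2/2}$ for $\|h\|\le r$. The scores are therefore martingale differences with bounded conditional moments of every order. With $S_\eta=\sum_{t\le\eta}s_t$, Rosenthal's martingale inequality [8, Theorem 2.12] yields

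$$\mathsf E\|S_\eta\|^{2\xi}\le C\,\mathsf E[\eta^\xi]\le C. \tag{3.1}$$

The next lemma is the regenerative LR formula [7] under our conditions.

**Lemma 3.2** *Let $U$ be a function of the inputs and noises of the first cycle, with $|U|\le\eta$. Then $\mathsf E_\theta[U]$ is twice continuously differentiable near $D$, its first two derivatives are bounded by $C$, and its gradient is $\mathsf E_\theta[US_\eta]$. In particular, $\overline J$ is twice continuously differentiable, and*

$$f(\theta)=\frac{1}{\mathsf E_\theta[\eta]}\,\mathsf E_\theta\Big[S_\eta\sum_{t\le\eta}(J_t-\overline J(\theta))\Big]. \tag{3.2}$$

**Proof.** Fix $k$ and let $S=s_1+\dots+s_k$. The likelihood ratio of $\theta+h$ to $\theta$ for $k$ steps and its first two derivatives in $h$ are bounded by $C_k(1+\|S\|^2)e^{\|h\|\|S\|}$. This is integrable for small $h$. Hence $\mathsf E_\theta[U;\eta=k]$ is twice continuously differentiable. Its gradient is $\mathsf E_\theta[US_\eta;\eta=k]$, and its Hessian has norm at most $\mathsf E_\theta[\eta(\|S_\eta\|^2+\Lambda\eta);\eta=k]$.

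By (3.1), $\eta(\|S_\eta\|^2+\eta)$ is bounded in $L^{\xi/2}$, and $\xi/2>1$. The three series over $k$ thus converge uniformly in $\theta$. The quotient rule gives (3.2). □

Let $\rho_t=\min\{j\ge0:Z_{t+j}=z_0\}$.

**Lemma 3.3** *(a) Under every control, $P\{\rho_t>y\}\le Cy^{1-\xi}$ for $y>0$.*

*(b) Suppose that after time $t$ the parameter is held at an $\mathcal F_t$-measurable value $\theta\in D$. Given $\mathcal F_t$, the total variation distance between the law of the trajectory after time $t+n$ and its stationary law is at most*

$$P\{\rho_t>n/2\mid\mathcal F_t\}+Cn^{1-\xi}.$$

**Proof.** (a). If $\rho_t>y$, then for some $j\ge1$ a cycle longer than $j+y$ starts at time $t-j$. By (A2), this has probability at most $B\sum_{j\ge1}(j+y)^{-\xi}$.

(b). We use the classical renewal coupling [15] and keep track of the constants. Choose $k$, depending only on $B$ and $\xi$, such that $\sum_{i\ge k}P\{\eta>i\}\le1/2$. For a system started at $z_0$ and any $j\ge0$, the interval $(j-k,j]$ contains a regeneration point with probability at least $1/2$. From the first such point, cycles of length one lead to $j$ with probability at least $\kappa^k$. So $j$ is a regeneration point with probability at least $c=\kappa^k/2$.

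Take a copy started at $z_0$ and an independent stationary copy, and run the latter to its first regeneration point $\rho_0$. In each round, run the copy that is behind, cycle by cycle, until it reaches or passes the current point of the other. Stop when the two points coincide, say at time $\tau$, and use the same cycles in both copies afterwards.

Conditionally on the earlier rounds, each round is the last with probability at least $c$, and its overshoot satisfies the tail bound in (a). The time $\tau$ is $\rho_0$ plus the sum of the overshoots. Therefore

$$P\{\tau>n\}\le P\{\rho_0>n/2\}+C\sum_{i\ge1}(1-c)^{i-1}\Big(\frac{n}{4i^2}\Big)^{1-\xi}\le Cn^{1-\xi}.$$

Apply this from time $t+\rho_t$ on the event $\{\rho_t\le n/2\}$. □

Fix $q>\xi$ so large that $\nu=(\xi-1)(1-2/q)>1$. By Lemma 3.3, the stationary process has strong mixing coefficients at most $Cn^{1-\xi}$. Let $U$ be $\mathcal F_t$-measurable, and let $W$ be a function of the trajectory after time $t+n$. Davydov's inequality [8, Appendix III] gives

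$$|\mathrm{Cov}(U,W)|\le Cn^{-\nu}\|U\|_q\|W\|_q, \tag{3.3}$$

where $\|\cdot\|_q$ is the $L^q$ norm.

**Lemma 3.4** *Suppose that the parameter equals a fixed $\theta\in D$ after time $u$, with an arbitrary control before. Then, for $y>0$,*

$$P\Big\{\Big|\sum_{t=u+1}^{u+n}(J_t-\overline J(\theta))\Big|>y\Big\}\le Ce^{-cy^2/n}+Cny^{-\xi}. \tag{3.4}$$

**Proof.** We may assume $y\le2n$. Let $\eta_i$ and $U_i$ be the lengths and the centered cost sums of the cycles following $u+\rho_u$. These pairs are i.i.d., with $\mathsf E[U_i]=0$ and $|U_i|\le2\eta_i$. The absolute value of the sum in (3.4) is at most

$$2\rho_u+2\max_{i\le n}\eta_i+\max_{k\le n}|U_1+\dots+U_k|.$$

The first two terms exceed $y/3$ with probability at most $Cy^{1-\xi}+Cny^{-\xi}\le Cny^{-\xi}$. The Fuk–Nagaev inequality [17, Corollary 1.8] gives

$$P\{|U_1+\dots+U_k|\ge y\}\le Cky^{-\xi}+2e^{-cy^2/k}.$$

To pass to the maximum, use Etemadi's inequality $P\{\max_k|\Sigma_k|\ge3y\}\le3\max_kP\{|\Sigma_k|\ge y\}$, valid for partial sums $\Sigma_k$ of independent variables [3, Theorem 22.5]. □

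### 3.2 Reduction to Gradient Estimation

Let $\widehat f_T(\theta)$ be an estimator of $f(\theta)$ computed from $T\ge T_0$ consecutive steps at the parameter $\theta$. Put $\beta=1+\mu/L$ and $T_i=\lceil T_0\beta^i\rceil$ for $i\ge1$. Start from any $\vartheta_1\in D$. In period $i$, run the system for $2T_i$ steps at $\vartheta_i$, compute the estimator from the last $T_i$ of them, and set

$$\vartheta_{i+1}=\Pi_D\Big(\vartheta_i-L^{-1}\big[\widehat f_{T_i}(\vartheta_i)+\nabla Q(\vartheta_i)\big]\Big). \tag{3.5}$$

Here $\Pi_D$ is the Euclidean projection. The system is never restarted.

**Lemma 3.5** *Let $0<\gamma\le1$. Suppose that in the stationary regime $\mathsf E\|\widehat f_T(\theta)-f(\theta)\|^2\le CT^{-\gamma}$ for all $\theta\in D$ and $T\ge T_0$. Then the parameter used by (3.5) at step $N$ satisfies $\mathsf E\|\theta_N-\theta^0\|^2\le CN^{-\gamma}$.*

**Proof.** By (A3), the map $\Psi(\theta)=\Pi_D(\theta-\nabla G(\theta)/L)$ fixes $\theta^0$ and is a contraction with factor $1-\mu/L$.

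The variable $\|\vartheta_{i+1}-\Psi(\vartheta_i)\|$ is bounded by the diameter of $D$, and also by $\|\widehat f_{T_i}(\vartheta_i)-f(\vartheta_i)\|/L$. Condition on the history at the start of period $i$ and apply both parts of Lemma 3.3. This gives

$$\mathsf E\|\vartheta_{i+1}-\Psi(\vartheta_i)\|^2\le CT_i^{-\gamma}+CT_i^{1-\xi}\le CT_i^{-\gamma}.$$

Hence $e_i=(\mathsf E\|\vartheta_i-\theta^0\|^2)^{1/2}$ satisfies $e_{i+1}\le(1-\mu/L)e_i+C\beta^{-i\gamma/2}$. Since $(1-\mu/L)\beta^{\gamma/2}<1$, we have $e_i\le C\beta^{-i\gamma/2}$. Finally, $N\le C\beta^i$ when step $N$ lies in period $i$. □

### 3.3 The Gradient Estimator for Case (R)

**Theorem 3.1** *Under (A1) and (A2), there is an estimator for case (R) whose stationary mean square error is at most $CT^{-\gamma_{\rm R}}$ for $T\ge T_0$.*

**Proof.** Let $k=\lfloor T/(4B)\rfloor$. By Lemma 3.3(a) and Chebyshev's inequality, the $T$ steps contain $k$ complete cycles except with probability $C/T$. On the exceptional event return zero, which contributes at most $C/T$.

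With $U=\sum_{t\le\eta}J_t$, consider the cycle vector $W=(\eta,U,\eta S_\eta,US_\eta)$. Put $a=\min\{2,2\xi/3\}$. By Hölder's inequality and (3.1),

$$\mathsf E(\eta\|S_\eta\|)^{2\xi/3}\le(\mathsf E[\eta^\xi])^{2/3}(\mathsf E\|S_\eta\|^{2\xi})^{1/3}\le C,$$

so $\mathsf E\|W\|^a\le C$. Clip each coordinate of $W$ at $\pm k^{1/a}$, and average over the $k$ cycles that follow the first reported regeneration point. The squared bias and the variance are both at most $Ck^{-2(1-1/a)}=Ck^{-\gamma_{\rm R}}$.

Project this average on a fixed compact box that contains all possible values of $\mathsf E[W]$ and on which the first coordinate is at least one. By (3.2), $f(\theta)$ is a Lipschitz function of $\mathsf E[W]$ on this box. Evaluating that function at the projected average gives the estimator. □

### 3.4 The Gradient Estimator for Case (H)

A *window of scale $n$* consists of five consecutive blocks $I_{-1},I_0,I_1,I_2,I_3$, each of length $n$. For such a window write

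$$S=S(I_0),\qquad X_i=\sum_{t\in I_i}J_t,\qquad \Delta=2X_2+X_3-3X_{-1}.$$

Let $[z]_x=\max\{-x,\min\{z,x\}\}$, and define

$$\Phi_n^0=\frac{S\,(X_0+X_1-2X_{-1})}{n},\qquad \Phi_{n,x}=\frac{S\,(\Delta-[\Delta]_x)}{2n}. \tag{3.6}$$

The block $I_{-1}$ serves only to center the cost sums. A bar over either statistic denotes its average over the first $\lfloor T/(5n)\rfloor$ disjoint windows of scale $n$. Set

$$m=\lceil T^{1/(2\xi-1)}\rceil,\qquad n_j=2^jm,\qquad x_j=j\sqrt{n_j}+n_j^2T^{-1/\xi}.$$

The estimator is

$$\widehat f_T=\overline\Phi{}^{\,0}_m+\sum_{j\ge0:\ n_j\le T^{1/\xi}}\overline\Phi_{n_j,x_j}. \tag{3.7}$$

We take $T_0$ large enough that $5m\le5T^{1/\xi}\le T$ for $T\ge T_0$. Block sums at one scale are sums of pairs at the preceding scale, so (3.7) takes $O(T)$ operations and stores $O(\log T)$ vectors.

**Theorem 3.2** *Under (A1) and (A2), the stationary mean square error of (3.7) is at most $CT^{-\gamma_{\rm H}}$ for $T\ge T_0$.*

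The proof uses three lemmas. In all of them the process is stationary and $I_i=(in,(i+1)n]$. Put $f_n=\mathsf E[\Phi_n^0]$.

**Lemma 3.6** *We have $f_{2n}-f_n=\mathsf E[S\Delta]/(2n)$, and $f_n\to f(\theta)$ as $n\to\infty$.*

**Proof.** Let $K_n(i)=\mathsf E[SX_i]$ at scale $n$. Since $\mathsf E[S\mid\mathcal F_0]=0$, we have $K_n(-1)=0$ and $f_n=(K_n(0)+K_n(1))/n$. Splitting blocks of length $2n$ in halves and using stationarity,

$$K_{2n}(0)=2K_n(0)+K_n(1),\qquad K_{2n}(1)=K_n(1)+2K_n(2)+K_n(3).$$

This proves the first assertion. It also shows that $f_n=(K_{2n}(0)-K_n(0))/n$.

By the regenerative central limit theorem [1, Ch. VI], $n^{-1/2}(S,\,X_0-n\overline J)$ has a centered normal limit whose cross-covariance is the right side of (3.2). The first component is bounded in every $L^p$ by Lemma 3.1, and the second is bounded in $L^2$ by (3.4). Their product is uniformly integrable. Thus $K_n(0)/n\to f(\theta)$, and $f_n\to2f(\theta)-f(\theta)$. □

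**Lemma 3.7** *For $x>0$,*

$$\|\mathsf E[\Phi_{n,x}]-(f_{2n}-f_n)\|\le Cx\,n^{1/2-\xi}. \tag{3.8}$$

*Moreover,*

$$\|f_n-f(\theta)\|\le Cn^{3/2-\xi}. \tag{3.9}$$

**Proof.** The left side of (3.8) equals $\|\mathsf E[S\,[\Delta]_x]\|/(2n)$. Define $g(z)=\mathsf E\big[[2X_2+X_3-3z]_x\big]$. The pair $(X_2,X_3)$ depends only on the trajectory after time $2n$, so Lemma 3.3(b) gives

$$\big|\mathsf E\big[[\Delta]_x\mid\mathcal F_n\big]-g(X_{-1})\big|\le2x\big(P\{\rho_n>n/2\mid\mathcal F_n\}+Cn^{1-\xi}\big).$$

The vector $S$ is $\mathcal F_n$-measurable, and $\mathsf E[S\,g(X_{-1})]=0$. Therefore

$$\|\mathsf E[S\,[\Delta]_x]\|\le2x\big(\mathsf E[\|S\|;\rho_n>n/2]+Cn^{1-\xi}\mathsf E\|S\|\big)\le Cx\,n^{3/2-\xi}.$$

The last step uses Lemma 3.1, together with Lemma 3.3(a) under each $P^h$. This proves (3.8).

Since $|\Delta|\le6n$, we have $\Phi_{n,6n}=0$. Hence $\|f_{2n}-f_n\|\le Cn^{3/2-\xi}$, and summing over $n,2n,4n,\dots$ gives (3.9). □

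For a random vector, $\mathrm{Var}$ denotes the sum of the variances of its coordinates.

**Lemma 3.8** *If $5n\le T$ and $x>0$, then*

$$\mathrm{Var}(\overline\Phi_{n,x})\le\frac{Cn}{T}\big(e^{-cx^2/n}+x^{2-\xi}\big),\qquad \mathrm{Var}(\overline\Phi{}^{\,0}_n)\le\frac{Cn}{T}.$$

**Proof.** (i). Two windows whose indices differ by $k\ge2$ are separated by $5n(k-1)$ steps. Use (3.3) for these pairs and the Schwarz inequality for $k\le1$. Since $\nu>1$, any window statistic $\Phi$ satisfies

$$\mathrm{Var}(\overline\Phi)\le\frac{Cn}{T}\big(\|\Phi\|_2^2+n^{-\nu}\|\Phi\|_q^2\big). \tag{3.10}$$

(ii). Consider $\Phi_{n,x}$. We may assume $x\le6n$, since otherwise it vanishes. Let $P^h$ be as in Lemma 3.1, with $I=I_0$. Under $P^h$ the sum $X_{-1}$ keeps its stationary law, and the parameter equals $\theta$ after time $n$. Hence Lemma 3.4 applies to each of $X_{-1}$, $X_2$ and $X_3$. The coefficients in $\Delta$ add up to zero, so

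$$P^h\{|\Delta|>y\}\le Ce^{-cy^2/n}+Cny^{-\xi}.$$

Integrate this over $x<y\le6n$, using $y^2\ge x^2+(y-x)^2$ in the exponential term. We get

$$\mathsf E^h|\Delta-[\Delta]_x|^2\le Cne^{-cx^2/n}+Cnx^{2-\xi},$$

$$\mathsf E^h|\Delta-[\Delta]_x|^q\le Cn^{q/2}e^{-cx^2/n}+Cn^{1+q-\xi}.$$

The first line uses $\xi>2$, and the second uses $q>\xi$. Lemma 3.1 now gives

$$\|\Phi_{n,x}\|_2^2\le C\big(e^{-cx^2/n}+x^{2-\xi}\big),\qquad \|\Phi_{n,x}\|_q^2\le C\big(e^{-cx^2/n}+n^{1-2(\xi-1)/q}\big).$$

By the definition of $\nu$,

$$n^{-\nu}\,n^{1-2(\xi-1)/q}=n^{2-\xi}\le Cx^{2-\xi}.$$

The first assertion follows from (3.10).

(iii). Fix $a\in(2,\xi)$. By (3.4), $\|X_0+X_1-2X_{-1}\|_a\le C\sqrt n$. Hölder's inequality and Lemma 3.1 then give $\|\Phi_n^0\|_2\le C$. Since the costs are bounded, $\|\Phi_n^0\|_q\le4\|S\|_q\le C\sqrt n$. The second assertion follows from (3.10) and $\nu>1$. □

**Proof of Theorem 3.2.** By Lemmas 3.7 and 3.8, the $L^2$ distance between $\overline\Phi_{n_j,x_j}$ and $f_{2n_j}-f_{n_j}$ is at most

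$$Cx_jn_j^{1/2-\xi}+C\sqrt{n_j/T}\,\big(e^{-cx_j^2/n_j}+x_j^{1-\xi/2}\big).$$

Insert the definition of $x_j$, and use $x_j\ge j\sqrt{n_j}$ and $x_j\ge n_j^2T^{-1/\xi}$ in the last two terms. The bound becomes

$$C\Big(j\,n_j^{1-\xi}+\sqrt{n_j/T}\,e^{-cj^2}+n_j^{5/2-\xi}\,T^{-1/\xi}\Big).$$

The first scale omitted from (3.7) exceeds $T^{1/\xi}$. By (3.9), the omitted scales contribute at most $CT^{3/(2\xi)-1}$. Adding the contributions and the error of $\overline\Phi{}^{\,0}_m$,

$$\|\widehat f_T-f(\theta)\|_2\le C\Big(m^{1-\xi}+\sqrt{m/T}+T^{3/(2\xi)-1}+T^{-1/\xi}\sum_{n_j\le T^{1/\xi}}n_j^{5/2-\xi}\Big).$$

The first two terms have order $T^{-(\xi-1)/(2\xi-1)}$. For the last term there are three cases.

- If $\xi<5/2$, it is at most $CT^{3/(2\xi)-1}$.
- If $\xi>5/2$, it is at most $Cm^{1-\xi}m^{3/2}T^{-1/\xi}\le Cm^{1-\xi}$, because $3/(4\xi-2)\le1/\xi$.
- If $\xi=5/2$, it is at most $CT^{-2/5}\log T\le CT^{-3/8}=CT^{-(\xi-1)/(2\xi-1)}$.

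Thus $\|\widehat f_T-f(\theta)\|_2\le CT^{-\gamma_{\rm H}/2}$. □

Theorems 3.1 and 3.2, combined with Lemma 3.5, prove the upper bounds in Theorem 2.1.

## 4 Lower Bounds for Arbitrary Algorithms

We use Le Cam's two-point method [12], in the form given in [20, Ch. 2]. Suppose that two systems have minimizers at distance $\epsilon$, and that the data have laws $P_0$ and $P_1$ under a given algorithm. Then the larger of the two mean square errors is at least

$$\frac{\epsilon^2}{8}\int\min(dP_0,dP_1). \tag{4.1}$$

The integral is one minus the total variation distance. If $\mathcal L=dP_1/dP_0$, the integral is at least $1/(2\mathsf E_0[\mathcal L^2])$. Enlarging the data can only decrease it.

### 4.1 Planting Long Cycles in a Given System

Fix a system as in (A4), and call its cycles *subcycles*. Constants may now depend on this system. By (A4), there is a function $d:[0,1]\to[-1,1]$ with integral zero such that

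$$b(\theta)=\mathsf E_\theta\Big[d(V_1)\sum_{t\le\eta}(J_t-\overline J(\theta))\Big]$$

is nonzero at $\theta^0$. For instance, take the sign of the conditional expectation in (A4), center it, and divide by two. Choose a unit vector $v$ such that $v's_1$ has positive variance at $\theta^0$. Let $\sigma_i$ be the component along $v$ of the score, evaluated at $\theta^0$, of the first input of subcycle $i$.

For an integer $m\ge1$, a probability $p$, and $0\le\delta\le1/2$, define a new system $\mathcal S(m,p,\delta)$ as follows. Each subcycle is marked independently with probability $p$. A marked subcycle that does not already belong to a group opens a *group* of $2m$ consecutive subcycles. From the first half of the group compute

$$g=\tanh\Big(m^{-1/2}\sum_{i\ \text{in the first half}}\sigma_i\Big).$$

In each subcycle of the second half, draw the first noise variable from the density $1+\delta g\,d(\cdot)$. Everything else, including the observations, follows the original system.

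This is a system of the form (2.1). Its state contains the original state, the position in the group, and the accumulated sum of the $\sigma_i$. One uniform variable can supply both the mark and, by inversion, the modified noise. The regeneration state is "$z_0$, with no group open". A cycle is therefore either a group or a single subcycle outside the groups.

**Lemma 4.1** *There are constants $c_0\in(0,1/2]$ and $m_0$ with the following property. If $m\ge m_0$ and $p=c_0m^{-\xi}$, then $\mathcal S(m,p,\delta)\in\mathcal C$. Its minimizer $\theta^\delta$ equals $\theta^0$ for $\delta=0$, and*

$$\|\theta^\delta-\theta^0\|\ge c\,\delta\,m^{3/2-\xi}. \tag{4.2}$$

**Proof.** (i). The modified noise density is at most two. Under any control, the conditional $\xi$th moment of the length of a subcycle is therefore at most $2B_0$. By Minkowski's inequality, the new cycle length has $\xi$th moment at most

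$$B_0+2B_0\,p\,(2m)^\xi=B_0(1+2^{\xi+1}c_0).$$

It equals one with probability at least $(1-c_0)\kappa_0$. Hence (A2) holds for small $c_0$.

(ii). For fixed $\theta$, put $\overline g(\theta)=\mathsf E_\theta[g]$. With $\eta$ still denoting the original cycle length, the new mean cycle length is

$$e(\theta)=(1-p+2mp)\,\mathsf E_\theta[\eta]+pm\delta\,\overline g(\theta)\,\mathsf E_\theta[d(V_1)\eta]\ \ge\ 1.$$

Center the costs at the original mean $\overline J(\theta)$. Given the past, a subcycle then has mean cost $\delta g\,b(\theta)$ in the second half of a group, and zero elsewhere. The new steady-state cost $\overline J_\delta$ thus satisfies

$$\overline J_\delta(\theta)-\overline J(\theta)=pm\delta\,\overline g(\theta)\,\frac{b(\theta)}{e(\theta)}. \tag{4.3}$$

The variable $g$ is a bounded function of $m$ i.i.d. inputs. Differentiating their joint density gives $\|\nabla\overline g\|\le C\sqrt m$ and $\|\nabla^2\overline g\|\le Cm$. By Lemma 3.2 and $pm^2\le c_0$, the functions $e$ and $b/e$ and their first two derivatives are bounded uniformly in $m$, $\delta$ and $c_0$.

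It follows that the first two derivatives of (4.3) are at most $Cpm^2\le Cc_0$ in norm. For small $c_0$, condition (A3) holds. Strong convexity then gives $\|\theta^\delta-\theta^0\|\le Cc_0$, so $\theta^\delta$ is interior.

(iii). Let $\zeta$ be centered normal with the variance of $\sigma_1$ at $\theta^0$. By the central limit theorem and uniform integrability,

$$\frac{v'\nabla\overline g(\theta^0)}{\sqrt m}=\mathsf E_{\theta^0}\Big[g\,m^{-1/2}\sum_{i\le m}\sigma_i\Big]\longrightarrow\mathsf E[\zeta\tanh\zeta]>0.$$

Since $b(\theta^0)\ne0$, the gradient of (4.3) at $\theta^0$ has norm at least $cp\delta m^{3/2}$ for large $m$. This is also the gradient of $\overline J_\delta+Q$ at $\theta^0$. The gradient of $\overline J_\delta+Q$ is $L$-Lipschitz and vanishes at $\theta^\delta$, which gives (4.2). □

### 4.2 Testing for the Planted Cycles

**Lemma 4.2** *Let $m\le N$, and let $\omega,\omega'$ be independent markings of $\{1,\dots,N\}$, each index being marked independently with probability $p$. Let $M(\omega)\subset\{1,\dots,N\}$ be such that every $i\in M(\omega)$ has a mark of $\omega$ in $(i-2m,i]$. Then, for an absolute constant $C_1$,*

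$$\mathsf E\big[(1+1/m)^{|M(\omega)\cap M(\omega')|}\big]\le\exp(C_1Nmp^2).$$

**Proof.** Divide the indices into $K=\lceil N/(2m)\rceil$ blocks of length $2m$, the last possibly shorter. Let $\iota_k$ indicate that each of $\omega$ and $\omega'$ has a mark in block $k-1$ or block $k$. Then

$$P\{\iota_k=1\}\le(4mp)^2,\qquad |M(\omega)\cap M(\omega')|\le2m\sum_k\iota_k.$$

The $\iota_k$ with even $k$ are independent, and so are those with odd $k$. By the Schwarz inequality,

$$\mathsf E\exp\Big(2\sum_k\iota_k\Big)\le(1+16e^4m^2p^2)^{K/2}.$$

Since $K\le2N/m$, the result follows. □

**Proof of the lower bounds in Theorem 2.1.** Fix an algorithm. We compare $\mathcal S(m,p,0)$ with $\mathcal S(m,p,\delta)$, where $p=c_0m^{-\xi}$. After step $N$, keep the parameter constant until $N$ subcycles are complete. As enlarged data, take the randomization of the algorithm together with the inputs and the modified noises of these subcycles. In (i) and (ii) we also include the marks, so those two bounds hold in both cases (R) and (H).

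Given the marks $\omega$, let $M(\omega)$ be the set of subcycles $i\le N$ that lie in the second half of a group. The conditional likelihood ratio is

$$\mathcal L_\omega=\prod_{i\in M(\omega)}\big(1+\delta\,g_i(\omega)\,d(V^{(i)})\big).$$

Here $V^{(i)}$ is the first noise variable of subcycle $i$, and $g_i(\omega)\in[-1,1]$ is determined by $\omega$ and the earlier subcycles. Under $P_0$, the variable $V^{(i)}$ is uniform and independent of the marks and of the past.

(i). Take $m=m_0$ and $\delta=N^{-1/2}$. Successive conditioning gives $\mathsf E_0[\mathcal L_\omega^2]\le(1+\delta^2)^N\le e$. By (4.1) and (4.2), the risk is at least $c/N$.

(ii). Take $m=\lceil N^{1/\xi}\rceil$ and $\delta=1/2$. The two systems behave identically unless one of the first $N$ subcycles is marked. This has probability at most $Np\le1/2$. The risk is therefore at least $cm^{3-2\xi}\ge cN^{-(2\xi-3)/\xi}$.

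(iii). In case (H), take $m=\lceil N^{1/(2\xi-1)}\rceil$ and $\delta=m^{-1/2}$. Under $P_0$ the marks affect nothing that the algorithm sees, so they are independent of the enlarged data. The likelihood ratio of those data is thus $\mathcal L=\mathsf E_\omega[\mathcal L_\omega]$.

Fix two markings $\omega,\omega'$. Given the earlier subcycles, the product of the factors of $\mathcal L_\omega\mathcal L_{\omega'}$ that belong to subcycle $i$ has mean at most $1+\delta^2$ if $i\in M(\omega)\cap M(\omega')$. Otherwise it has mean one. This holds however the algorithm adapts its parameters. By Lemma 4.2,

$$\mathsf E_0[\mathcal L^2]\le\mathsf E\big[(1+1/m)^{|M(\omega)\cap M(\omega')|}\big]\le\exp(C_1c_0^2Nm^{1-2\xi})\le\exp(C_1c_0^2).$$

By (4.1) and (4.2), the risk is at least $cm^{2-2\xi}\ge cN^{-(2\xi-2)/(2\xi-1)}$.

Parts (i) and (ii) give the bound for case (R). Parts (ii) and (iii) give the bound for case (H). □

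**Remark 4.1** *The construction can start from any system satisfying (A4). Part (iii) remains valid if the algorithm sees the original state variable and the ends of the subcycles. Only the grouping has to be hidden.*

## 5 Comparison with Perturbation Analysis and with Linear Filters

Theorem 2.1 bounds a worst-case risk, whereas the central limit theorems of [19] concern one fixed system. We now show that the loss in case (H) also occurs on a fixed system, and that IPA removes it there.

### 5.1 A Family of Smooth Systems

Throughout this section, $l=1$, $D=[-1,1]$, the inputs are $N(\theta,1)$, and $Q(\theta)=\theta^2/2$. There are no observations $O_t$. We take $B=2^\xi$, $\kappa=\mu=1/2$ and $L=2$.

A system of the family has finitely or countably many components $j$. Each has an integer $m_j\ge1$ and real parameters $\varepsilon_j>0$, $\delta_j\ge0$ and $c_j$, with $\sum\varepsilon_j\le1/4$ and $\sum\delta_j\le1/2$. Every step carries a hidden mark of type $j$ with probability $p_j=(\varepsilon_j/m_j)^\xi$, independently over steps and types. Let $\chi_{j,t}$ indicate that there is a mark of type $j$ in $(t-2m_j,\,t-m_j]$, and put

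$$u_t=\sum_j\delta_j\,\chi_{j,t}\tanh\Big(m_j^{-1/2}\sum_{i=t-m_j}^{t-1}(A_i-c_j)\Big). \tag{5.1}$$

The cost $J_t$ is drawn by inversion from the density $(1+u_ty)/2$ on $-1\le y\le1$.

**Lemma 5.1** *These systems belong to $\mathcal C$ and have interior minimizers. Let $\psi(u)=\mathsf E[\tanh(u+\zeta)]$, where $\zeta$ is standard normal. Then*

$$\overline J(\theta)=\frac13\sum_j\delta_j\pi_j\,\psi\big(\sqrt{m_j}(\theta-c_j)\big),\qquad \pi_j=1-(1-p_j)^{m_j}\in\Big[\frac{m_jp_j}2,\ m_jp_j\Big]. \tag{5.2}$$

**Proof.** Call a mark of type $j$ placed at step $i$ *alive* during steps $i,\dots,i+2m_j-1$. Declare $t$ a regeneration point if no mark placed up to step $t$ is alive at step $t+1$. The state records the marks and inputs since the last such point. It contains everything needed in (5.1).

Let $w_t$ be the sum of $2m_j$ over the marks placed at step $t$. Then $\|w_t\|_\xi\le2\sum\varepsilon_j\le1/2$. In particular, $P\{\eta=1\}=P\{w_1=0\}\ge1/2$.

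If $\eta>n$, the lives of the marks placed up to step $n$ cover the steps $2,\dots,n+1$. Therefore

$$\eta\le\min\{n\ge1:\ w_1+\dots+w_n<n\}.$$

The right side has the law of the total progeny of a branching process with offspring distributed as $w_1$. By Minkowski's inequality, the size of generation $k$ has $L^\xi$ norm at most $2^{-k}$. Hence $\|\eta\|_\xi\le2$. The marks do not depend on the control, so (A2) holds.

The conditional mean of $J_t$ is $u_t/3$, which gives (5.2). Since $0<\psi'\le1$ and $|\psi''|\le1$, both $|\overline J{}'|$ and $|\overline J{}''|$ are at most $\sum m_j^2p_j\le1/4$. This proves (A3) and shows that the minimizer is interior. □

### 5.2 Separation from IPA on a Fixed System

Write $A_t=\theta+\zeta_t$. The IPA derivative $dJ_t/d\theta$ is taken with the $\zeta_t$, the marks and the uniform variables held fixed.

**Theorem 5.1** *Let $\xi>2$. For every algorithm of type (H) and every positive sequence $a_N\to\infty$, the family of Section 5.1 contains a system with the following two properties.*

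*(a) The given algorithm satisfies*

$$\limsup_{N\to\infty}P\big\{|\widehat\theta_N-\theta^0|\ge a_N^{-1}N^{-(\xi-1)/(2\xi-1)}\big\}\ge\frac14 .$$

*(b) The recursion (3.5), with $\widehat f_T$ equal to the time average of the IPA derivatives, satisfies $\mathsf E|\theta_N-\theta^0|^2\le C/N$. It does not use the regeneration points.*

With $a_N=\log(N+1)$, part (a) shows that $\sqrt N(\widehat\theta_N-\theta^0)$ is not tight.

**Proof.** (a). Put $\varepsilon_j=\varepsilon2^{-j}$, with $\varepsilon\le1/4$ so small that $\exp(C_1\varepsilon^{2\xi})\le2$. We choose the components one at a time. Suppose that those before $j$ are chosen, and let $c_j$ be the minimizer of the system they form. For a large integer $m_j$, put

$$N_j=\lfloor m_j^{2\xi-1}\rfloor,\qquad r_j=a_{N_j}^{-1}N_j^{-(\xi-1)/(2\xi-1)}.$$

Compare the choices $\delta_j=0$ and $\delta_j=m_j^{-1/2}$. By (5.2), the second choice changes the derivative of the objective at $c_j$ from zero to $\pi_j\psi'(0)/3$. The distance between the two minimizers therefore lies between $c\,\varepsilon_j^\xi m_j^{1-\xi}$ and $m_j^{1-\xi}$. Choose $m_j$ so large that this distance is at least $4r_j$, and so that

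$$m_j\ge4^{j+1},\qquad m_j>\max_{i<j}N_i,\qquad m_j^{1-\xi}\le2^{-j}\min_{i<j}r_i. \tag{5.3}$$

The last two conditions are void for $j=1$.

Add the marks of the earlier types to the data of the first $N_j$ steps. Let $u_t$ be the contribution of the earlier components to (5.1). Let $v_t(\omega)$ be that of component $j$ when $\delta_j=m_j^{-1/2}$ and its marks are $\omega$. The likelihood ratio of the two choices is

$$\mathcal L=\mathsf E_\omega\prod_{t\le N_j}\Big(1+\frac{v_t(\omega)J_t}{1+u_tJ_t}\Big).$$

Under $\delta_j=0$, the product of the factors at step $t$ for two markings $\omega,\omega'$ has conditional mean

$$1+v_t(\omega)v_t(\omega')\int_{-1}^1\frac{y^2\,dy}{2(1+u_ty)}\ \le\ 1+\frac{\chi_{j,t}(\omega)\chi_{j,t}(\omega')}{m_j}.$$

Lemma 4.2 gives $\mathsf E_0[\mathcal L^2]\le\exp(C_1N_jm_jp_j^2)\le2$. The total variation distance is then at most $\frac12(\mathsf E_0[\mathcal L^2]-1)^{1/2}\le\frac12$. For at least one of the two choices, $\widehat\theta_{N_j}$ is at distance at least $2r_j$ from the minimizer with probability at least $1/4$. Keep that choice.

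By (5.3), $\sum\delta_j\le1/2$, so the system with all the components belongs to the family. Components after $j$ do not affect the costs of the first $N_j$ steps. Together they move the minimizer by at most $r_j$; here we use that the minimizers converge, because the derivatives in (5.2) converge uniformly. Hence $P\{|\widehat\theta_{N_j}-\theta^0|\ge r_j\}\ge1/4$ for every $j$.

(b). Differentiating the inverse distribution function gives

$$\frac{\partial J_t}{\partial u_t}=\frac{1-J_t^2}{2(1+u_tJ_t)}\in[0,1].$$

Since $\delta_j\sqrt{m_j}\le1$, we obtain $|dJ_t/d\theta|\le\sum_j\chi_{j,t}$. This bound does not depend on $\theta$. In the stationary regime it is a sum of independent indicators with total mean at most $1/4$, so all its moments are bounded.

Dominated convergence shows that $dJ_t/d\theta$ has stationary mean $f(\theta)$. By (3.3) its covariances are summable, so its average over $T$ steps has variance at most $C/T$. Apply Lemma 3.5 with $\gamma=1$. □

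### 5.3 Suboptimality of Linear Filters

Truncated and discounted LR estimators, computed in the stationary regime, have the form

$$\widehat f^{\,w}_T=\frac1T\sum_{t=1}^T(J_t-b)\sum_{k\ge0}w_ks_{t-k}. \tag{5.4}$$

The weights are deterministic, may depend on $T$, and satisfy $\|w\|^2=\sum w_k^2<\infty$. The baseline $b$ is any constant, which may even depend on the system.

**Theorem 5.2** *Let $\xi>2$. For every $T$ and every $w$, the family of Section 5.1 contains a system for which, at $\theta=0$,*

$$\mathsf E|\widehat f^{\,w}_T-f(0)|^2\ge c\,T^{-(2\xi-3)/(2\xi-2)},$$

*where $c$ depends only on $\xi$. The exponent $(2\xi-3)/(2\xi-2)$ is strictly smaller than $\gamma_{\rm H}$.*

**Proof.** Use one component, with $c_1=0$ and $\varepsilon_1=1/4$. At $\theta=0$ we have $s_t=A_t$.

If $\delta_1=0$, the costs are i.i.d. uniform and independent of the inputs. Conditioning on the inputs shows that the variance of (5.4) is at least $\|w\|^2/(3T)$.

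Now let $\delta_1=1/2$ and $m_1=m$. Gaussian integration by parts gives $\mathsf E[J_tA_{t-k}]=\pi_1\psi'(0)/(6\sqrt m)$ for $1\le k\le m$, and zero for the other $k$. By (5.2) and the Schwarz inequality,

$$f(0)-\mathsf E[\widehat f^{\,w}_T]=\frac{\pi_1\psi'(0)}6\Big(\sqrt m-\frac1{\sqrt m}\sum_{k=1}^mw_k\Big)\ge\frac{\pi_1\psi'(0)}6\big(\sqrt m-\|w\|\big).$$

For $m=\max\{1,\lceil4\|w\|^2\rceil\}$ this is at least $cm^{3/2-\xi}$. One of the two systems thus has mean square error at least

$$c\max\big\{\|w\|^2/T,\ (1+\|w\|^2)^{3-2\xi}\big\}.$$

Use the first term if $\|w\|^2\ge T^{1/(2\xi-2)}$, and the second otherwise. The comparison with $\gamma_{\rm H}$ follows from (2.2) and $\xi>2$. □

For this class, then, the best deterministic linear filter is polynomially slower than the thresholded estimator (3.7).

Our upper bounds use bounded costs, independent cycles, and knowledge of $\xi$. The lower bounds carry over to every larger class of systems, including one that allows the one-dependent cycles of [19], but we have not proved matching upper bounds there. We have also not treated $\xi\le2$, adaptation to an unknown $\xi$, or the optimal constants.
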